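# Nonlinear Distributionally Robust Optimization with Random Data: Linear Convergence of the Frank–Wolfe Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Frank–Wolfe (FW) algorithm reduces a nonlinear distributionally robust optimization (DRO) problem to a sequence of worst-case expectation problems. Its standard guarantee requires $O(1/\varepsilon)$ of them, and $O(1/\varepsilon^2)$ without strong convexity in the decision. We show that far fewer suffice when the ambiguity set is built from random data. Consider an optimal transport ball with a strongly convex cost, centered at $N$ independent samples with bounded densities on a compact set. Let the risk measure be concave and smooth with respect to the 1-Wasserstein distance. With high probability, at every radius where the transport constraint has a positive multiplier, the FW algorithm with line search needs
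$$O\Big(\log\frac1\varepsilon+\frac{1}{N^2\varepsilon}\Big)$$
iterations, up to a squared condition number and logarithmic factors in $N$. Convergence is thus linear down to an accuracy of about $N^{-2}$, far below the sampling error. We need neither concavity in the uncertain parameter, nor a small radius, nor a finite-dimensional sufficient statistic. A lower bound shows that the threshold $N^{-2}$ is sharp up to logarithms. We also obtain saddle points at these accuracies with a number of oracle calls polylogarithmic in $N$, with or without strong convexity.

**Keywords.** Frank–Wolfe algorithm, Wasserstein ambiguity set, average-case complexity, saddle point

## 1. Introduction

Suppose that an uncertain parameter is known only through samples $\xi_1,\dots,\xi_N$. A decision-maker can guard against sampling error by planning for the least favorable distribution near the empirical distribution $\widehat P$. Let $\mathcal P_\rho$ be the set of distributions that can be reached from $\widehat P$ with a transport budget $\rho$. The resulting DRO problem is
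$$\min_{x\in\mathcal X}\ \max_{P\in\mathcal P_\rho}F(x,P).\tag{1}$$
When $F$ is an expected loss, the inner problem is linear and well understood [9, 14]. Variances, entropic risks and many kernel-based criteria are concave in $P$ but not linear.

**Nonlinear DRO (NDRO).** Sheriff and Mohajerin Esfahani [21] solve such problems by running the FW algorithm in the space of distributions. Each iteration calls an oracle for one worst-case expectation. Under a norm-free smoothness condition, they compute an $\varepsilon$-saddle point with $O(1/\varepsilon)$ calls if $F$ is strongly convex in $x$, and with $O(1/\varepsilon^2)$ calls otherwise. The latter is also the guarantee of the recent best-response method for linear DRO in [6]. On general convex sets of high dimension these orders cannot be improved [12, 15]. Since each call is itself an optimization problem over $N$ samples, we ask whether so many calls are needed on the sets $\mathcal P_\rho$ that arise from data.

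**Fast rates for the FW algorithm.** The FW algorithm converges linearly when the feasible set is curved at the solution and the gradient does not vanish there [8, 16]. In DRO, this has been exploited for estimation problems that reduce to covariance matrices [20]. Other regularity results take the radius small enough, or the transport penalty large enough, that the maximization attached to each sample is strongly concave [3, 22]. The method of [13] moves mass along transport maps, and its rates rest on a Łojasiewicz inequality. If the risk depends on only $m$ expectations, cutting planes give logarithmic dependence on $\varepsilon$, at a cost that grows with $m$. These arguments do not cover general smooth concave risks on empirical balls, which can have flat faces of infinite dimension.

**Curvature and randomness.** The squared Wasserstein distance to a distribution with a regular density satisfies quantitative convexity estimates [5]; see [18] for sharp stability of the associated transport maps. Such estimates fail for atomic centers [5, Example 1.2]. In online learning, a random linear perturbation is known to stabilize the optimizer of a nonconvex function [1, 23]. Our starting point is that each sample acts as such a perturbation of its own maximization problem. The difficulty is that the relevant loss is the derivative of the risk at the optimum. It depends on all the samples, and the optimization can place it exactly at a tie.

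**Contributions.** The main results are the following.

(i) **Curvature of empirical balls.** With high probability, $\mathcal P_\rho$ is curved at the worst-case distribution on all scales above roughly $1/N$ (Theorem 3.1). This exponent does not depend on the dimension.

(ii) **Linear convergence.** With line search, the FW algorithm converges linearly down to accuracy $\widetilde O(N^{-2})$. With the stepsize $2/(k+2)$ used in [21], its error is $\widetilde O(k^{-2}+N^{-2}k^{-1})$ (Theorem 4.1).

(iii) **Sharpness.** Below accuracy $N^{-2}$, every method that mixes the answers of a standard oracle can need a number of calls that grows as a power of $1/\varepsilon$ (Theorem 4.2).

(iv) **Saddle points.** The line-search bound carries over to (1) under strong convexity in $x$. Without strong convexity it is multiplied by $O(n\log(1/\varepsilon))$, where $n=\dim\mathcal X$, and the threshold becomes $\widetilde O(n^2/N^2)$ (Theorems 5.1 and 5.2).

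Our smoothness condition is stronger than the norm-free condition of [21], although the variance and entropic risks satisfy it on compact supports. We cover Euclidean $p$-Wasserstein balls for $1<p\le2$, but not for $p=1$ or $p>2$. As in [21], we count oracle calls and not the work inside the oracle.

Section 2 sets up the worst-case risk problem, and Section 3 states the curvature theorem. Sections 4 and 5 treat the FW algorithm and NDRO. Section 6 specializes the results to portfolio selection. All proofs are collected in Section 7.

**Notations.** We fix a norm $\|\cdot\|$ on $\mathbb R^d$ and a compact set $\Xi\subset\mathbb R^d$. The set of probability distributions on $\Xi$ is $\mathcal P(\Xi)$. We write $\langle f,P\rangle=\int f\,dP$, and $\operatorname{Lip}(f)$ is the Lipschitz constant of $f$ on $\Xi$. The 1-Wasserstein distance is $W(P,Q)=\sup\{\langle f,P-Q\rangle:\operatorname{Lip}(f)\le1\}$. The symbol $\widetilde O$ hides logarithmic factors and the problem constants introduced below.

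## 2. Worst-case Nonlinear Risk over Transport Balls

### 2.1. The ambiguity set

Let $\Omega\supset\Xi$ be a convex body of diameter $D$. The set $\Xi$ itself need not be convex.

**Assumption 2.1 (Transport cost).** The function $h:\Omega-\Omega\to[0,\infty)$ is continuous, $h(0)=0$, and
$$h((1-\theta)u+\theta u')\le(1-\theta)h(u)+\theta h(u')-\tfrac12\theta(1-\theta)\|u-u'\|^2\tag{2}$$
for all $u,u'$ and all $\theta\in[0,1]$. We write $H=\max h$.

After multiplication by a constant, this covers $\|u\|_2^p$ and $\|u\|_p^2$ for $1<p\le2$, Mahalanobis costs, and $e^{c\|u\|_2}-1$ for $c>0$.

A *decomposition* of $Q\in\mathcal P(\Xi)$ is a tuple $(Q_i)_{i\le N}$ in $\mathcal P(\Xi)$ with $Q=\frac1N\sum_iQ_i$. Its cost is $\frac1N\sum_i\int h(y-\xi_i)\,dQ_i(y)$. Let $T(Q)$ be the least cost of a decomposition. The minimum is attained, and $T$ is convex and weakly lower semicontinuous, with values in $[0,H]$. The ambiguity set and the worst-case risk are
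$$\mathcal P_\rho=\{Q\in\mathcal P(\Xi):T(Q)\le\rho\},\qquad v(\rho)=\max_{P\in\mathcal P_\rho}R(P).\tag{3}$$

**Assumption 2.2 (Data).** The samples $\xi_1,\dots,\xi_N$ are independent and take values in $\Xi$. Each $\xi_i$ has a density bounded above by a function $w_i:\Omega\to(0,\infty)$ such that $\log w_i$ is $a_i$-Lipschitz and
$$(d+a_iD)\int_\Omega w_i\le K.$$

Densities bounded by $b$ give $K=db\operatorname{vol}(\Omega)$. Uniform samples from $\Omega$ give $K=d$. The samples need not be identically distributed. For instance, take the Euclidean norm and $\Xi=\Omega$, and perturb arbitrary points of $\Omega$ by Gaussian noise of covariance $\sigma^2I$, conditioned to stay in $\Omega$. Then $K=d+D^2/\sigma^2$.

### 2.2. Smoothness

**Definition 2.3 (Smooth risk measure).** Let $\beta>0$. A function $R:\mathcal P(\Xi)\to\mathbb R$ is *$\beta$-smooth* if for every $P$ there is a continuous $\ell_P:\Xi\to\mathbb R$ such that
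$$0\le\langle\ell_P,Q\rangle-R(Q)\le\tfrac\beta2W(P,Q)^2\qquad\text{for all }Q\in\mathcal P(\Xi).\tag{4}$$
We write $C=\beta D^2$.

Taking $Q=P$ gives $\langle\ell_P,P\rangle=R(P)$. It follows that $R$ is concave and weakly continuous, and that its Gateaux derivative is ${\rm d}R(P;Q)=\langle\ell_P,Q-P\rangle$. It is also G-smooth in the sense of [21], with constant $C$. Throughout, risk measures are fixed before the data are drawn.

**Example 2.4 (Regular risks).** Let $R(P)=\langle\ell_0,P\rangle+r(\mathbb E_P[\Phi])$. Here $\ell_0$ is any continuous function, $\Phi$ is a Lipschitz map into a Hilbert space, and $r$ is concave with a $\beta_r$-Lipschitz gradient on the closed convex hull of $\Phi(\Xi)$. Since $\|\mathbb E_P[\Phi]-\mathbb E_Q[\Phi]\|\le\operatorname{Lip}(\Phi)W(P,Q)$, the risk is $\beta_r\operatorname{Lip}(\Phi)^2$-smooth. This includes the variance, the entropic risk, and kernel risks with Lipschitz feature maps of infinite dimension.

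**Lemma 2.5 (Properties of the derivative).** *Let $R$ and $R'$ be $\beta$-smooth, with derivatives $\ell_P$ and $\ell'_P$.*

(i) *For all $P,Q$, we have $\operatorname{Lip}(\ell_P-\ell_Q)^2\le\beta\langle\ell_P-\ell_Q,Q-P\rangle$.*

(ii) *If $\Pi:\mathcal P(\Xi)\to\mathbb R$ is convex and $P$ maximizes $R-\Pi$, then $P$ maximizes $\langle\ell_P,\cdot\rangle-\Pi$.*

(iii) *Suppose in addition that $\Pi'$ is convex and $P'$ maximizes $R'-\Pi'$. If $|R-R'|\le\zeta$ and $|\Pi-\Pi'|\le\zeta$ everywhere, with $\zeta\le C/8$, then $\|\ell_P-\ell'_{P'}\|_\infty\le\zeta+\sqrt{8C\zeta}$.*

Part (i) is a version of the Baillon–Haddad inequality [2].

### 2.3. The multiplier

The function $v$ is concave and nondecreasing. A *multiplier* of $R$ at $\rho>0$ is a number $\lambda\ge0$ such that $v(\rho')\le v(\rho)+\lambda(\rho'-\rho)$ for all $\rho'\ge0$. Multipliers exist, and the choices $\rho'=H$ and $\rho'=0$ give
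$$\frac{v(H)-v(\rho)}{H}\le\lambda\le\frac{v(\rho)-v(0)}{\rho}.\tag{5}$$
Our results require $\lambda>0$. Since $\mathcal P_H=\mathcal P(\Xi)$, this holds whenever the data-driven worst-case risk is smaller than the worst-case risk given the support alone.

## 3. Curvature of Empirical Transport Balls

The *FW gap* at $P\in\mathcal P_\rho$ is
$$g(P)=\max_{Q\in\mathcal P_\rho}\langle\ell_P,Q-P\rangle.$$
By (4), it is at least $v(\rho)-R(P)$.

For use in Section 5, we consider a family $\mathcal R$ of $\beta$-smooth risks. Put $\zeta=C/(512N^4)$. Suppose that $\mathcal R$ has $M$ members such that every member is within uniform distance $\zeta$ of one of them. A single risk has $M=1$. For $\delta\in(0,1)$ and $\lambda>0$, define
$$\chi=1+\frac{\beta K\log N}{\lambda},\qquad \Lambda=\Big\lceil\log\frac{2MN\lceil\lambda H/\zeta\rceil^2}{\delta}\Big\rceil,\qquad A=(200\chi)^2,\qquad\varepsilon_N=\frac{C\Lambda^2}{N^2}.\tag{6}$$
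Thus $\chi$ is a condition number and $\Lambda$ is logarithmic.

**Theorem 3.1 (Curvature).** *Under Assumptions 2.1 and 2.2, the following statements hold with probability at least $1-\delta$. They hold simultaneously for every $R\in\mathcal R$, every $\rho>0$, and every positive multiplier $\lambda$ of $R$ at $\rho$.*

(i) *Let $P^*$ solve (3), and put $\ell^*=\ell_{P^*}$. For all $Q,Q'\in\mathcal P_\rho$ and all $t\ge\beta D\Lambda/N$,*
$$t\,W(Q,Q')\le\langle\ell^*,P^*-Q\rangle+\langle\ell^*,P^*-Q'\rangle+\frac{45\chi t^2}{\beta}.\tag{7}$$

(ii) *For all $P,Q\in\mathcal P_\rho$ with ${\rm d}R(P;Q)\ge0$,*
$$\beta\,W(P,Q)^2\le A\big(g(P)+\varepsilon_N\big).\tag{8}$$

If (7) held for all $t>0$, it would be the quadratic growth inequality of a strongly convex set. The restriction on $t$ leaves room for a flat face at the optimum, of diameter at most $45\chi\Lambda D/N$. Part (ii) says that near the optimum every ascent direction is short. It replaces the bound $\beta W(P,Q)^2\le C$ behind the usual $O(1/\varepsilon)$ rate.

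The proof has three steps. For a continuous loss $\ell$ and $\lambda>0$, define the *slack* of sending $z$ to $y$ by
$$s_{\ell,\lambda}(z,y)=\max_{y'\in\Xi}\{\ell(y')-\lambda h(y'-z)\}-\big(\ell(y)-\lambda h(y-z)\big)\ge0.$$
First, for a fixed loss, a random sample is unlikely to be close to a tie.

**Lemma 3.2 (One sample).** *Fix a continuous $\ell$, $\lambda>0$, $\theta\in(0,1)$ and $i\le N$. With probability at least $1-K\theta$, there is $\bar y\in\Xi$ such that $s_{\ell,\lambda}(\xi_i,\bar y)=0$ and*
$$s_{\ell,\lambda}(\xi_i,y)\ge\tfrac12\lambda\theta\|y-\bar y\|^2\qquad\text{for all }y\in\Xi.$$

Second, a few samples have little influence on the derivative at the optimum. This is a stability property in the spirit of [4].

**Lemma 3.3 (Changing a few samples).** *Let $R$ be $\beta$-smooth and $\lambda>0$. Let $P$ and $P'$ maximize $R-\lambda T$ for two data sets that differ in at most $k$ positions. Then $\operatorname{Lip}(\ell_P-\ell_{P'})\le\beta Dk/N$.*

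Third, these facts control the ties of the data-dependent optimal loss. We measure ties by
$$\omega_t(z;\ell,\lambda)=\max_{y,y'\in\Xi}\big\{t\|y-y'\|-s_{\ell,\lambda}(z,y)-s_{\ell,\lambda}(z,y')\big\}\in[0,tD].$$

**Lemma 3.4 (Ties at the optimum).** *Fix a $\beta$-smooth $R$, $\lambda>0$, an integer $k\ge1$ and $t\ge\beta Dk/N$. Let $P$ maximize $R-\lambda T$. With probability at least $1-e^{-k}$,*
$$\frac1N\sum_{i=1}^N\omega_t(\xi_i;\ell_P,\lambda)\le\frac{11\chi t^2}{\beta}.$$

The argument never compares $\widehat P$ with a population distribution, and it takes no union bound over a class of losses. This is why the scale $N^{-1/d}$ does not appear.

## 4. The Frank–Wolfe Algorithm

Starting from any $P_0\in\mathcal P_\rho$, the FW algorithm sets
$$Q_k\in\operatorname*{argmax}_{Q\in\mathcal P_\rho}\langle\ell_{P_k},Q\rangle,\qquad P_{k+1}=P_k+\gamma_k(Q_k-P_k).\tag{9}$$
Computing $Q_k$ is one oracle call, which also reveals $g(P_k)$. By *line search* we mean that $\gamma_k\in[0,1]$ maximizes $R(P_{k+1})$.

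### 4.1. Convergence guarantees

**Theorem 4.1 (Linear convergence).** *On the event of Theorem 3.1, let $R\in\mathcal R$ have a multiplier $\lambda>0$ at $\rho$.*

(i) *For every $\varepsilon\in(0,C]$, the FW algorithm with line search finds an iterate with $g(P_k)\le\varepsilon$ using at most*
$$I(\varepsilon)=2+2A\Big(1+\log\frac C\varepsilon+\frac{2\varepsilon_N}{\varepsilon}\Big)\tag{10}$$
*oracle calls.*

(ii) *With $\gamma_k=2/(k+2)$, for every $k\ge1$,*
$$v(\rho)-R(P_k)\le30A\Big(\frac{C}{k^2}+\frac{\varepsilon_N}{k}\Big).$$

Neither variant needs to know $\beta$, $K$ or $\lambda$. In particular, $O(\chi^2\Lambda^2)$ calls give a certified accuracy of $C/N^2$. For fixed problem constants this count is polylogarithmic in $N$, whereas the bound of [21] at the same accuracy is of order $N^2$.

### 4.2. Sharpness of the threshold

**Theorem 4.2 (Lower bound).** *Let $\Xi=\Omega=[-2,2]$ and $h(u)=u^2/2$, and let the samples be uniform, so that $K=1$. For all integers $N\ge2$ and $k\ge1$, there is a $2$-smooth risk $R$ with the following property. With probability at least $1/100$, there is a radius $\rho>0$ with multiplier $\lambda=1$ such that*
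$$v(\rho)-R(P)\ge\frac1{512N^2k^3}$$
*whenever $P$ has a decomposition of cost at most $\rho$ in which every component has at most $k$ atoms.*

A worst-case expectation problem always has a solution that splits each sample between at most two points. Indeed, by Carathéodory's theorem on the boundary of a planar convex set, each component can be replaced by a two-point distribution with the same cost and no smaller expected loss. Standard constructions return solutions of this form [6, 9].

After $k$ such answers, every mixture of $\widehat P$ and the answers has at most $2k+1$ atoms per sample. A method that outputs such a mixture therefore needs $\Omega((N^2\varepsilon)^{-1/3})$ calls in the worst case as $N^2\varepsilon\to0$, whatever losses it queries. So the factor $N^{-2}$ in Theorem 4.1 can be improved by at most logarithms. We do not determine the best exponent of $1/\varepsilon$ below the threshold, which lies between $1/3$ and $1$.

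**Remark 4.3 (Degenerate data).** Some assumption on the data is necessary. If all samples equal $0$, the ambiguity set is that of a single sample. The construction in the proof of Theorem 4.2, with $N=1$ and $\xi_1=0$, then gives an error of at least $1/(512k^3)$ for every feasible distribution with $k$ atoms, however many samples there are.

## 5. Nonlinear Distributionally Robust Optimization

We return to (1) under Assumptions 2.1 and 2.2. Let $\mathcal X\subset\mathbb R^n$ be a convex body, and let $|\cdot|$ be a norm on $\mathbb R^n$. We call $(\bar x,\bar P)\in\mathcal X\times\mathcal P_\rho$ an *$\varepsilon$-saddle point* if
$$\max_{P\in\mathcal P_\rho}F(\bar x,P)-\min_{x\in\mathcal X}F(x,\bar P)\le\varepsilon.$$
This implies the corresponding condition in [21]. The derivative of $F(x,\cdot)$ at $P$ is denoted by $\ell_{x,P}$.

### 5.1. Strongly convex objectives

As in [21], we alternate a best response in $x$ with a FW step in $P$.

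**Theorem 5.1 (NDRO with strong convexity).** *Suppose that, for all $x,x'\in\mathcal X$ and $P\in\mathcal P(\Xi)$:*

(a) *$F(\cdot,P)$ is continuous and $\alpha$-strongly convex, with minimizer $x(P)$;*

(b) *$\operatorname{Lip}(\ell_{x,P}-\ell_{x',P})\le\beta_1|x-x'|$;*

(c) *$F(x,\cdot)$ is $\beta_2$-smooth.*

*Then $R=\min_xF(x,\cdot)$ is $\beta$-smooth, with $\beta=\beta_2+\beta_1^2/\alpha$ and $\ell_P=\ell_{x(P),P}$. Take $M=1$ in (6). With probability at least $1-\delta$, at every radius where $R$ has a multiplier $\lambda>0$ and for every $\varepsilon\in(0,C]$, the iteration (9) with line search finds an $\varepsilon$-saddle point $(x(P_k),P_k)$ within $I(\varepsilon)$ calls.*

The dimension $n$ does not enter this bound.

### 5.2. Convergence without strong convexity

For the rest of this section, assume that every $F(x,\cdot)$ is $\beta$-smooth and that
$$|F(x,P)-F(x',P)|\le B\,\frac{|x-x'|}{\operatorname{diam}\mathcal X}\qquad\text{for all }x,x',P.\tag{11}$$
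By the volume bound for nets, Theorem 3.1 applies to $\mathcal R=\{F(x,\cdot):x\in\mathcal X\}$ with $M\le(1+2B/\zeta)^n$. Hence $\varepsilon_N=\widetilde O(n^2/N^2)$.

Regularizing in $x$ would make the condition number grow with $1/\varepsilon$. Instead, we use that Theorem 3.1 holds for all decisions at once, including those chosen after seeing the data. This permits a standard outer cutting-plane loop [10, 19].

**Algorithm 1.** Set $\mathcal X_1=\mathcal X$ and $J=\lceil3n\log(B/\varepsilon)\rceil$. For $j=1,\dots,J$:

1. Let $x_j$ be the centroid of $\mathcal X_j$.
2. Run (9) with line search on $F(x_j,\cdot)$ until the FW gap is at most $\varepsilon$. Call the result $P^j$.
3. Take a subgradient $p_j$ of $F(\cdot,P^j)$ at $x_j$. If $p_j=0$, stop. Otherwise set $\mathcal X_{j+1}=\{x\in\mathcal X_j:p_j^\top(x-x_j)\le0\}$.

Return the point $\bar x=x_j$ with the least value $F(x_j,P^j)$. Also return a mixture $\bar P$ of the $P^j$ that maximizes $\min_xF(x,\cdot)$, which requires no oracle call.

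**Theorem 5.2 (NDRO without strong convexity).** *Let $F$ be convex in $x$. With probability at least $1-\delta$, the following holds for every radius $\rho$ and all $0<\lambda_0\le\lambda_1$ such that each $F(x,\cdot)$ has a multiplier in $[\lambda_0,\lambda_1]$. For $0<\varepsilon<\min\{B,C\}$, Algorithm 1 returns a $2\varepsilon$-saddle point within*
$$\lceil3n\log(B/\varepsilon)\rceil\,I(\varepsilon)$$
*calls. In (10), $A$ is evaluated at $\lambda_0$ and $\varepsilon_N$ at $\lambda_1$.*

### 5.3. Smoothness of the robust objective

Let $\Psi(x)=\max_{P\in\mathcal P_\rho}F(x,P)$. The penalized counterpart of $\Psi$ is known to be smooth when the transport penalty dominates the curvature of the loss [22]. For random data, $\Psi$ is smooth up to an error of order $\chi\varepsilon_N$ at every positive multiplier. Convexity in $x$ is not needed.

**Proposition 5.3 (Approximate smoothness).** *Suppose that $F$ is differentiable in $x$ and*
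$$|\nabla_xF(x,P)-\nabla_xF(x',P')|_*\le\beta_0|x-x'|+\beta_1W(P,P').$$
*On the event of Theorem 3.1, let $F(x,\cdot)$ have a multiplier $\lambda>0$ and a maximizer $P^*$ over $\mathcal P_\rho$. Then, for all $x'\in\mathcal X$,*
$$\big|\Psi(x')-\Psi(x)-\nabla_xF(x,P^*)^\top(x'-x)\big|\le\Big(\frac{\beta_0}2+\frac{45\chi\beta_1^2}{\beta}\Big)|x'-x|^2+45\chi\varepsilon_N.$$

## 6. Minimum Variance Portfolio Selection

Consider the variance experiment of [21]. The support is an ellipsoid $\Xi=\Omega=\{y:y^\top Sy\le1\}$ with $S\succ0$, all norms are Euclidean, and $h(u)=\|u\|^2/2$. The set $\mathcal X$ is the simplex, viewed in its affine hull, and
$$F(x,P)=\tfrac\alpha2\|x\|^2+\operatorname{Var}_P(x^\top\xi),\qquad\alpha\ge0.$$
Each oracle call is a semidefinite program [21]. If $\mu_P$ is the mean of $P$, then
$$\ell_{x,P}(y)=\tfrac\alpha2\|x\|^2+(x^\top(y-\mu_P))^2,\qquad\langle\ell_{x,P},Q\rangle-F(x,Q)=(x^\top(\mu_Q-\mu_P))^2.$$
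Hence $F(x,\cdot)$ is $2$-smooth. The gradient of $\ell_{x,P}$ is $2xx^\top(y-\mu_P)$, so condition (b) holds with $\beta_1=4D$. For $\alpha>0$, Theorem 5.1 therefore applies with $\beta=2+16D^2/\alpha$.

For $\alpha=0$, Theorem 5.2 applies with $\beta=2$ and $B=2\sqrt2D^2$. Its multiplier condition can be checked from the data. Let $\hat\sigma_x$ be the empirical standard deviation of $x^\top\xi$. By Minkowski's inequality, the standard deviation under any $P\in\mathcal P_\rho$ is at most $\hat\sigma_x+\sqrt{2\rho}\|x\|$. The largest variance on $\Xi$ is $x^\top S^{-1}x$. So (5) gives
$$\lambda\ge\frac2{D^2}\Big(x^\top S^{-1}x-\big(\hat\sigma_x+\sqrt{2\rho}\,\|x\|\big)^2\Big).$$
Multipliers are nonincreasing in $\rho$, so the condition number $\chi$ can only grow with the radius. This is consistent with the slower convergence at large radii reported in [21].

## 7. Technical Proofs

### 7.1. Proofs of Section 2 (derivatives)

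*Proof of Lemma 2.5.* We begin with a comparison principle. Let $f$ be continuous, with $\langle f,\cdot\rangle\ge R$ and $\langle f,P\rangle\le R(P)+\eta$ for some $0\le\eta\le C/2$. We claim that
$$\ell_P\le f+\sqrt{2C\eta}.\tag{12}$$
For $y\in\Xi$ and $\gamma\in(0,1]$, apply (4) to $Q=(1-\gamma)P+\gamma\delta_y$. This gives
$$(1-\gamma)R(P)+\gamma\ell_P(y)-\tfrac12\gamma^2C\le R(Q)\le(1-\gamma)(R(P)+\eta)+\gamma f(y).$$
Thus $\ell_P(y)-f(y)\le\eta/\gamma+\gamma C/2$, and optimizing over $\gamma$ proves (12). Taking $f=\ell_Q$ and using symmetry, we obtain
$$\|\ell_P-\ell_Q\|_\infty\le\beta D\,W(P,Q).\tag{13}$$

(i) Fix $y,y'\in\Xi$, and put $\nu_1=Q-P$, $\nu_2=\delta_y-P$ and $\nu_3=\delta_{y'}-P$. On the simplex $\{a\in\mathbb R^3_+:\sum_ja_j\le1\}$, define
$$P_a=P+\sum_ja_j\nu_j,\qquad\varphi(a)=R(P_a),\qquad G(a)=(\langle\ell_{P_a},\nu_j\rangle)_{j\le3}.$$
The map $G$ is continuous by (13). Define the seminorm $q(u)=\sup\{\langle f,\sum_ju_j\nu_j\rangle:\operatorname{Lip}(f)\le1\}$. Then (4) reads
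$$0\le\varphi(a)+G(a)^\top u-\varphi(a+u)\le\tfrac\beta2q(u)^2.$$
In particular, $G=\nabla\varphi$ in the interior.

Let $a,a'$ be interior points. Near the segment between them, every sufficiently fine mollification $\tilde\varphi$ of $\varphi$ satisfies the same inequalities. Hence the matrix $Z=-\int_0^1\nabla^2\tilde\varphi(a+\tau(a'-a))\,d\tau$ satisfies $0\le u^\top Zu\le\beta q(u)^2$. By the Cauchy–Schwarz inequality for $Z$,
$$\big(u^\top Z(a'-a)\big)^2\le\beta q(u)^2\,(a'-a)^\top Z(a'-a).$$
Since $Z(a'-a)=\nabla\tilde\varphi(a)-\nabla\tilde\varphi(a')$, removing the mollification gives
$$\big(u^\top(G(a)-G(a'))\big)^2\le\beta q(u)^2\,(G(a)-G(a'))^\top(a'-a).$$
By continuity, this holds for $a=0$ and $a'=e_1$. Take $u=e_2-e_3$, for which $q(u)=\|y-y'\|$. Since $y,y'$ were arbitrary, (i) follows.

(ii) Compare $P$ with $P+\gamma(Q-P)$. Optimality, (4) and the convexity of $\Pi$ give
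$$\gamma\langle\ell_P,Q-P\rangle-\tfrac12\gamma^2C\le\gamma(\Pi(Q)-\Pi(P)).$$
Divide by $\gamma$ and let $\gamma\downarrow0$.

(iii) By (ii) and the optimality of $P'$,
$$\langle\ell_P,P'\rangle-\Pi(P')\le R(P)-\Pi(P)\le R'(P')-\Pi'(P')+2\zeta.$$
So $f=\ell_P+\zeta$ satisfies $\langle f,\cdot\rangle\ge R'$ and $\langle f,P'\rangle\le R'(P')+4\zeta$. Now (12) gives $\ell'_{P'}\le\ell_P+\zeta+\sqrt{8C\zeta}$. The reverse bound follows by symmetry. ∎

### 7.2. Proofs of Section 3 (curvature)

We first record an identity. For every continuous $\ell$, maximizing over decompositions gives
$$\max_Q\{\langle\ell,Q\rangle-\lambda T(Q)\}=\frac1N\sum_i\max_{y\in\Xi}\{\ell(y)-\lambda h(y-\xi_i)\}.$$
Let $P$ maximize $R-\lambda T$. By Lemma 2.5(ii), $P$ attains the left side for $\ell=\ell_P$. Therefore every least-cost decomposition $(Q_i)$ of any $Q$ satisfies
$$\frac1N\sum_i\int s_{\ell_P,\lambda}(\xi_i,y)\,dQ_i(y)=\langle\ell_P,P-Q\rangle-\lambda\big(T(P)-T(Q)\big).\tag{14}$$

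*Proof of Lemma 3.2.* The argument uses the non-crossing property of displacement interpolation [7, 17]. Write $w=w_i$, $a=a_i$ and $U(z,y)=\ell(y)-\lambda h(y-z)$. For a compact $Y\subset\Xi$, let $E(Y)$ be the set of $z\in\Omega$ for which some $\bar y\in Y$ satisfies
$$U(z,\bar y)-U(z,y)\ge\tfrac12\lambda\theta\|y-\bar y\|^2\qquad\text{for all }y\in Y.\tag{15}$$
This set is compact. The point $\bar y$ is determined by $z$, because it is the unique maximizer of $U(z,\cdot)$ on $Y$.

Suppose first that $Y$ is finite. Partition $\Omega$ into measurable cells $Z_{\bar y}$, indexed by $\bar y\in Y$, so that for $z'\in Z_{\bar y}$ the point $\bar y$ maximizes
$$y\longmapsto\ell(y)-\frac{\lambda}{1-\theta}\,h\big((1-\theta)(y-z')\big)$$
over $Y$. For $z'\in Z_{\bar y}$, put $z=(1-\theta)z'+\theta\bar y\in\Omega$. For every $y\in Y$,
$$(1-\theta)(y-z')=(1-\theta)(y-z)+\theta(\bar y-z).$$
The optimality of $\bar y$ and (2) therefore give
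$$\ell(\bar y)-\frac{\lambda}{1-\theta}h(\bar y-z)\ge\ell(y)-\lambda h(y-z)-\frac{\lambda\theta}{1-\theta}h(\bar y-z)+\frac{\lambda\theta}2\|y-\bar y\|^2.$$
This is (15). Hence the sets $(1-\theta)Z_{\bar y}+\theta\bar y$ lie in $E(Y)$. They are pairwise disjoint, since $z$ determines $\bar y$. Also $\|z-z'\|\le\theta D$, so $w(z)\ge e^{-a\theta D}w(z')$. Changing variables in each cell yields
$$\int_{E(Y)}w\ge(1-\theta)^de^{-a\theta D}\int_\Omega w\ge\int_\Omega w-K\theta.\tag{16}$$

Now choose increasing finite sets $Y_j$ whose union is dense in $\Xi$. Suppose that $z\in E(Y_j)$ for infinitely many $j$. A limit point of the corresponding points $\bar y$ then shows that $z\in E(\Xi)$. By the reverse Fatou lemma, (16) holds for $Y=\Xi$. The density of $\xi_i$ is at most $w$, so $\xi_i\notin E(\Xi)$ with probability at most $K\theta$. ∎

*Proof of Lemma 3.3.* Put $f=\ell_P-\ell_{P'}$, which is Lipschitz by Lemma 2.5(i). Let $(P_i)$ and $(P'_i)$ be least-cost decompositions for the respective data sets. By (14), each is supported on points of zero slack.

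Let $y\in\operatorname{supp}P_i$ and $y'\in\operatorname{supp}P'_i$. If the $i$th sample is common to both data sets, adding the optimality inequalities for $y$ and $y'$ gives $f(y')\le f(y)$. For the remaining indices, $f(y')-f(y)\le D\operatorname{Lip}(f)$. Lemma 2.5(i) now gives
$$\operatorname{Lip}(f)^2\le\beta\langle f,P'-P\rangle\le\frac{\beta Dk}N\operatorname{Lip}(f).$$
This proves the claim. ∎

*Proof of Lemma 3.4.* We suppress $\lambda$ in $s$ and $\omega$. By Lemma 2.5(iii) with $\zeta=0$, the function $\ell_P$ does not depend on the choice of maximizer. The same lemma shows that it is continuous in the data, because $T(Q)$ is continuous in the data uniformly in $Q$. For a continuous $\ell$, define
$$\bar\omega(z;\ell)=\sup\{\omega_t(z;\ell+f):\operatorname{Lip}(f)\le t\}\in[0,tD].$$
This function is jointly lower semicontinuous, so all random variables below are measurable.

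*Step 1: a fixed loss.* Fix $\ell$, and suppose that the conclusion of Lemma 3.2 holds at $z$. If $\operatorname{Lip}(f)\le t$, comparison with $\bar y$ gives
$$s_{\ell+f}(z,y)\ge\tfrac12\lambda\theta\|y-\bar y\|^2-t\|y-\bar y\|.$$
The triangle inequality through $\bar y$ then yields
$$\bar\omega(z;\ell)\le2\max_{r\ge0}\big\{2tr-\tfrac12\lambda\theta r^2\big\}=\frac{4t^2}{\lambda\theta}.$$
Taking $\theta=4t^2/(\lambda\sigma)$, we get
$$\Pr\{\bar\omega(\xi_i;\ell)>\sigma\}\le\frac{4Kt^2}{\lambda\sigma}\qquad\text{for all }\sigma>0.$$
When $\theta\ge1$ this bound is trivial, since $K\ge1$. Integrating over $\sigma\in[tD/N,tD]$ gives
$$\mathbb E\,\bar\omega(\xi_i;\ell)\le\mu:=\frac{tD}N+\frac{4Kt^2\log N}{\lambda}.\tag{17}$$

*Step 2: decoupling.* Put $X_i=\omega_t(\xi_i;\ell_P)$. Fix a tuple $(i_1,\dots,i_k)$, and let $\mathcal I$ be the set of its distinct entries. Replace the samples indexed by $\mathcal I$ by a fixed point of $\Xi$. Let $\ell^{\mathcal I}$ be the derivative at a maximizer of $R-\lambda T$ for the modified data.

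By Lemma 3.3, $\operatorname{Lip}(\ell_P-\ell^{\mathcal I})\le t$. Hence $X_i\le\bar\omega(\xi_i;\ell^{\mathcal I})$. Conditionally on the samples outside $\mathcal I$, the loss $\ell^{\mathcal I}$ is fixed, and the samples in $\mathcal I$ are independent with their original laws. Bounding repeated factors by $tD$ and using (17), we obtain
$$\mathbb E[X_{i_1}\cdots X_{i_k}]\le\mu^{|\mathcal I|}(tD)^{k-|\mathcal I|}.$$

*Step 3: moments.* Build the tuple one entry at a time. A new index has at most $N$ choices and contributes a factor $\mu$. A repeated index has at most $k$ choices and contributes a factor $tD$. Therefore
$$\mathbb E\Big(\sum_iX_i\Big)^k\le(N\mu+ktD)^k.$$
By Markov's inequality, $\frac1N\sum_iX_i\le e(\mu+ktD/N)$ with probability at least $1-e^{-k}$. Since $tD/N\le ktD/N\le t^2/\beta$, the right side is at most $4e\chi t^2/\beta\le11\chi t^2/\beta$. ∎

*Proof of Theorem 3.1.* For $j\ge1$, put $\lambda_j=j\zeta/H$. Let $\Lambda_j$ be the value of $\Lambda$ at $\lambda_j$, and put $t_j=\beta D\Lambda_j/N$. Apply Lemma 3.4 to each of the $M$ chosen risks, with $\lambda=\lambda_j$, $k=\Lambda_j$ and each $t\in\{t_j,2t_j,\dots,Nt_j\}$. The total failure probability is at most
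$$\sum_{j\ge1}MNe^{-\Lambda_j}\le\sum_{j\ge1}\frac{\delta}{2j^2}\le\delta.$$
We work on the complementary event.

(i) Fix $R$, $\rho$, $\lambda$ and $P^*$. For every $Q$,
$$R(Q)\le v(T(Q))\le R(P^*)+\lambda(T(Q)-\rho).$$
Taking $Q=P^*$ shows that $T(P^*)=\rho$. It follows that $P^*$ maximizes $R-\lambda T$. By (14), every least-cost decomposition of a distribution $Q\in\mathcal P_\rho$ satisfies
$$0\le\frac1N\sum_i\int s_{\ell^*,\lambda}(\xi_i,y)\,dQ_i(y)\le\langle\ell^*,P^*-Q\rangle.\tag{18}$$

Let $j=\lceil\lambda H/\zeta\rceil$, so that $\Lambda=\Lambda_j$. We claim that
$$\frac1N\sum_i\omega_t(\xi_i;\ell^*,\lambda)\le\frac{45\chi t^2}\beta\qquad\text{for all }t\ge t_j.\tag{19}$$
If $t\ge\beta D$, this follows from $\omega_t\le tD$. Otherwise, since $Nt_j\ge\beta D$, there is $t'\in\{t_j,\dots,Nt_j\}$ with $t\le t'\le2t$.

Let $R'$ be a chosen risk within $\zeta$ of $R$, and let $\ell'$ be its derivative at a maximizer of $R'-\lambda_jT$. We have $|\lambda-\lambda_j|H\le\zeta$. Lemma 2.5(iii) therefore shows that $\ell^*(y)-\lambda h(y-z)$ and $\ell'(y)-\lambda_jh(y-z)$ differ uniformly by at most
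$$2\zeta+\sqrt{8C\zeta}\le\frac C{4N^2}.$$
The corresponding slacks differ by at most $C/(2N^2)$. The corresponding values of $\omega_t$ differ by at most $C/N^2\le t^2/\beta$. Finally, $\omega_t$ is nondecreasing in $t$, and $\chi$ does not increase when $\lambda$ is replaced by $\lambda_j\ge\lambda$. The left side of (19) is thus at most
$$\frac{11\chi(2t)^2}\beta+\frac{t^2}\beta\le\frac{45\chi t^2}\beta.$$

Now take least-cost decompositions of $Q$ and $Q'$. Integrate
$$t\|y-y'\|\le s_{\ell^*,\lambda}(\xi_i,y)+s_{\ell^*,\lambda}(\xi_i,y')+\omega_t(\xi_i;\ell^*,\lambda)$$
against $Q_i\otimes Q'_i$, and average over $i$. The average of these product measures is a coupling of $Q$ and $Q'$. So (18) and (19) give (7).

(ii) Write $g=g(P)$ and $L=\operatorname{Lip}(\ell_P-\ell^*)$. Put $\eta=\langle\ell^*,P^*-P\rangle$, which is nonnegative by (18). Lemma 2.5(i) gives
$$L^2\le\beta\langle\ell_P-\ell^*,P^*-P\rangle\le\beta(g-\eta).$$
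Hence $\eta\le g$ and $L\le\sqrt{\beta g}$. Since $\langle\ell_P,Q-P\rangle\ge0$,
$$\langle\ell^*,P^*-Q\rangle\le\eta+\langle\ell^*-\ell_P,P-Q\rangle\le g+L\,W(P,Q).$$
Apply (7) to $P$ and $Q$, with $t=\max\{2\sqrt{\beta g},\beta D\Lambda/N\}$. Then $L\le t/2$ and $2g\le t^2/(2\beta)$, so
$$\frac t2W(P,Q)\le\Big(\frac12+45\chi\Big)\frac{t^2}\beta.$$
It follows that $W(P,Q)\le91\chi t/\beta$. Therefore $\beta W(P,Q)^2\le(91\chi)^2\max\{4g,\varepsilon_N\}$, which implies (8). ∎

### 7.3. Proofs of Section 4 (FW algorithm)

*Proof of Theorem 4.1.* Given (8), the recursions are of the type studied in [8] for line search and in [24] for preset stepsizes. Put $\Delta_k=v(\rho)-R(P_k)$, $g_k=g(P_k)\ge\Delta_k$ and $c_k=\beta W(P_k,Q_k)^2$. By (4) and (8), for $\gamma\in[0,1]$,
$$R(P_k+\gamma(Q_k-P_k))\ge R(P_k)+\gamma g_k-\tfrac12\gamma^2c_k,\qquad c_k\le\min\{C,A(g_k+\varepsilon_N)\}.\tag{20}$$

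(i) Line search does at least as well as any fixed $\gamma$. The choice $\gamma=1$ gives $\Delta_1\le C/2$. The choice $\gamma=g_k/(A(g_k+\varepsilon_N))$ gives
$$\Delta_k-\Delta_{k+1}\ge\psi(g_k),\qquad\psi(s)=\frac{s^2}{2A(s+\varepsilon_N)}.$$
The function $\psi$ is increasing. If $g_k>\varepsilon$, then $g_k\ge\max\{\Delta_k,\varepsilon\}$, and so
$$\int_{\Delta_{k+1}}^{\Delta_k}\frac{ds}{\psi(\max\{s,\varepsilon\})}\ge1.$$
The number of indices $k\ge1$ with $g_k>\varepsilon$ is therefore at most
$$\frac{\varepsilon}{\psi(\varepsilon)}+\int_\varepsilon^C\frac{ds}{\psi(s)}\le2A\Big(1+\log\frac C\varepsilon+\frac{2\varepsilon_N}\varepsilon\Big).$$
Adding the first call and the call that certifies the gap gives (10).

(ii) Put $u_k=k(k+1)\Delta_k$. Using $c_k\le C$ in (20) gives $u_{k+1}\le u_k+2C$, so $u_k\le2Ck$.

For $k\ge k_0=\lceil A\rceil$, we have $\gamma_k-A\gamma_k^2/2\ge0$. The second bound on $c_k$ and the inequality $g_k\ge\Delta_k$ then give
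$$\Delta_{k+1}\le\big(1-\gamma_k+\tfrac12A\gamma_k^2\big)\Delta_k+\tfrac12A\gamma_k^2\varepsilon_N.$$
Multiplying by $(k+1)(k+2)$, we get
$$u_{k+1}\le\Big(1+\frac{2A}{k(k+1)}\Big)u_k+2A\varepsilon_N.$$
The product of the factors in parentheses over $k\ge k_0$ is at most $e^2$. Hence, for every $k$,
$$u_k\le e^2(2Ck_0+2A\varepsilon_Nk)\le30A(C+\varepsilon_Nk).$$
Dividing by $k(k+1)$ completes the proof. ∎

*Proof of Theorem 4.2.* Let $m=2k$. Divide $[-1,1]$ into $m$ equal intervals, with midpoints $c_1,\dots,c_m$. Put $b_j(y)=(1/m-|y-c_j|)_+$ for $1\le j\le m$. Let $b_0$ be the continuous function that equals $y$ on $[-1,1]$, vanishes at $\pm2$, and is affine on the two remaining intervals. Define
$$\ell_0(y)=\frac{y^2}2-\frac{(|y|-1)_+}N,\qquad R(P)=\langle\ell_0,P\rangle-\frac12\langle b_0,P\rangle^2-\frac12\sum_{j=1}^m\Big(\langle b_j,P\rangle-\frac1{2Nm^2}\Big)^2.$$
The function $b_0$ is 1-Lipschitz. So is $\sum_{j\ge1}a_jb_j$ whenever $\|a\|_2\le1$. Hence $\sum_{j=0}^m\langle b_j,P-Q\rangle^2\le2W(P,Q)^2$, and $R$ is $2$-smooth.

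Consider the event that one sample has absolute value at most $1/(2N)$ and all the others have absolute value at least $3/N$. Its probability is
$$\frac14\Big(1-\frac3{2N}\Big)^{N-1}\ge\frac{e^{-3}}4>\frac1{100}.$$
On this event, label the exceptional sample $\xi_1$. Define
$$P^*_1=\frac1{2m}\sum_{j=1}^m\delta_{c_j}+\Big(\frac14+\frac{N\xi_1}2\Big)\delta_1+\Big(\frac14-\frac{N\xi_1}2\Big)\delta_{-1},\qquad P_i^*=\delta_{2\operatorname{sgn}\xi_i}\quad(i\ge2).$$
Let $P^*$ be their average, and let $\rho>0$ be the cost of this decomposition.

We have $\langle b_0,P^*\rangle=\xi_1$ and $\langle b_j,P^*\rangle=1/(2Nm^2)$ for $j\ge1$. So $\ell^*=\ell_{P^*}$ equals $\ell_0-\xi_1b_0$ up to a constant. Up to a term independent of $y$, the function $\ell^*(y)-h(y-z)$ is therefore
$$zy-\frac{(|y|-1)_+}N-\xi_1b_0(y).$$
For $z=\xi_1$, this vanishes on $[-1,1]$ and is nonpositive elsewhere. For $|z|\ge3/N$, its slope has the sign of $z$ and magnitude at least $1/N$. Thus every $P_i^*$ is supported on points of zero slack. Moreover, $s_{\ell^*,1}(\xi_i,y)\ge1/N$ for $i\ge2$ and $|y|\le1$.

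Let $(P_i)$ be any decomposition of any $P$, and let $\rho'$ be its cost. Expanding the quadratic function $R$ at $P^*$ gives
$$R(P^*)-R(P)=\rho-\rho'+\frac1N\sum_i\int s_{\ell^*,1}(\xi_i,y)\,dP_i(y)+\frac12\sum_{j=0}^m\langle b_j,P^*-P\rangle^2.\tag{21}$$
This shows that $P^*$ is optimal at radius $\rho$ and that $1$ is a multiplier.

Now suppose that $\rho'\le\rho$ and that $P_1$ has at most $k$ atoms. Put $\mu=\frac1N\sum_{i\ge2}P_i([-1,1])$. If $\mu\ge1/(8N)$, the slack term in (21) is at least $1/(8N^2)$, which suffices.

Otherwise, choose a set $\mathcal J$ of $k$ indices $j\ge1$ with $\langle b_j,P_1\rangle=0$. Since $\sum_{j\ge1}b_j\le1/m$ and this sum vanishes outside $[-1,1]$,
$$\sum_{j\in\mathcal J}\langle b_j,P^*-P\rangle\ge\frac k{2Nm^2}-\frac\mu m\ge\frac1{8Nm}.$$
By the Cauchy–Schwarz inequality, the last term of (21) is at least $1/(128N^2m^2k)=1/(512N^2k^3)$. ∎

### 7.4. Proofs of Section 5 (NDRO)

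*Proof of Theorem 5.1.* Put $\ell_P=\ell_{x(P),P}$. Then $R(Q)\le F(x(P),Q)\le\langle\ell_P,Q\rangle$. For the other inequality in (4), take $x\in\mathcal X$, and write $r=|x-x(P)|$ and $W=W(P,Q)$. Conditions (c), (a) and (b) give
$$\begin{aligned}F(x,Q)&\ge F(x,P)+\langle\ell_{x,P},Q-P\rangle-\tfrac{\beta_2}2W^2\\&\ge R(P)+\tfrac\alpha2r^2+\langle\ell_P,Q-P\rangle-\beta_1rW-\tfrac{\beta_2}2W^2\\&\ge\langle\ell_P,Q\rangle-\tfrac\beta2W^2.\end{aligned}$$
Minimizing over $x$ shows that $R$ is $\beta$-smooth. Moreover,
$$\max_{Q\in\mathcal P_\rho}F(x(P),Q)-\min_xF(x,P)\le g(P).$$
The result now follows from Theorem 4.1(i). ∎

*Proof of Theorem 5.2.* The constant $A$ is nonincreasing in $\lambda$, and $\varepsilon_N$ is nondecreasing. So Theorem 4.1(i) bounds each execution of step 2 by $I(\varepsilon)$ calls. Put $V=\min_jF(x_j,P^j)$. The stopping rule gives $\max_{P\in\mathcal P_\rho}F(\bar x,P)\le V+\varepsilon$.

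Let $x^\circ$ minimize $\varphi(x)=\max_jF(x,P^j)$. We claim that $\varphi(x^\circ)\ge V-\varepsilon$. This is immediate if some $p_j=0$.

Otherwise we use Grünbaum's inequality [11]: a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. It gives
$$\operatorname{vol}\mathcal X_{J+1}\le(1-1/e)^J\operatorname{vol}\mathcal X<(\varepsilon/B)^n\operatorname{vol}\mathcal X.$$
Hence some point $x'\in x^\circ+(\varepsilon/B)(\mathcal X-x^\circ)$ is removed at some step $j$. The subgradient inequality gives $F(x',P^j)\ge F(x_j,P^j)\ge V$. By (11), $\varphi(x^\circ)\ge\varphi(x')-\varepsilon\ge V-\varepsilon$.

By the minimax theorem, there are convex weights $\pi_j$ such that $\sum_j\pi_jF(x,P^j)\ge\varphi(x^\circ)$ for all $x$. Concavity in $P$ then gives $\min_xF(x,\bar P)\ge V-\varepsilon$. The duality gap is therefore at most $2\varepsilon$. ∎

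*Proof of Proposition 5.3.* Write $r=|x'-x|$, $p=\nabla_xF(x,P^*)$ and $\ell^*=\ell_{x,P^*}$. The lower bound follows from
$$\Psi(x')\ge F(x',P^*)\ge\Psi(x)+p^\top(x'-x)-\tfrac{\beta_0}2r^2.$$
For the upper bound, let $Q\in\mathcal P_\rho$. By (4), $F(x,Q)\le\Psi(x)-\langle\ell^*,P^*-Q\rangle$. Therefore
$$F(x',Q)\le\Psi(x)+p^\top(x'-x)+\tfrac{\beta_0}2r^2+\big[\beta_1r\,W(Q,P^*)-\langle\ell^*,P^*-Q\rangle\big].$$
Apply (7) with $Q'=P^*$ and $t=\max\{\beta_1r,\beta D\Lambda/N\}$. It bounds the bracket by $45\chi(\beta_1^2r^2/\beta+\varepsilon_N)$. Maximizing over $Q$ completes the proof. ∎
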